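# Small time steps do not give $L^2$-stability of the CN-4FCD scheme with bounded variable coefficients: growth exponents and a square-Dini threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Qu, Hon and Lei discretized multi-dimensional Riesz space fractional diffusion equations by the Crank–Nicolson (CN) method and fourth-order fractional centered differences (4FCD). They stated that the scheme is unconditionally stable in the discrete $L^2$-norm when the coefficient of the time derivative lies between two positive constants. We show that, under this assumption alone, stability fails however small the time step is.

Let $\kappa>1$ be the ratio of the two constants, let $\sigma=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$ and $N=\max_i h_i^{-\alpha_i}$, and assume that $N\Delta t$ is sufficiently small. The squared norm of a perturbation grows by a factor of at most $CN^\sigma$. For one fixed coefficient, smooth for $t>0$, it can grow by $cN^{c_0\sigma}$, with $c_0>0$ independent of $\kappa$. If two directions are comparably fine, the exponent $1-O(1/\log\kappa)$ is attained. The exponent $\sigma$ is optimal for every $\kappa$ if the diagonal coefficient matrices are replaced by symmetric ones with the same bounds. Finally, a concave modulus of continuity $\omega$ in time guarantees stability if and only if $\int_0\omega(t)^2\,dt/t<\infty$.

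**Keywords:** Riesz space fractional diffusion equations; Variable coefficients; Crank–Nicolson method; Stability; Lower bounds; Square-Dini condition

## 1. Introduction

Space fractional diffusion equations describe anomalous transport. In models of solute transport, a variable factor in front of the time derivative accounts for retardation [5]. We consider

$$
r(x,t)\frac{\partial u}{\partial t}=\sum_{i=1}^dK_i\frac{\partial^{\alpha_i}u}{\partial|x_i|^{\alpha_i}}+f(x,t),\qquad x\in\Omega=\prod_{i=1}^d(0,\ell_i),\quad 0<t\le t_*, \tag{1.1}
$$

with zero Dirichlet data and a given initial value. Here $\alpha_i\in(1,2)$, $K_i>0$, and

$$
0<\check r\le r(x,t)\le\hat r,\qquad \kappa:=\hat r/\check r>1. \tag{1.2}
$$

Difference schemes for (1.1) lead to Toeplitz-like systems, whose fast solution is studied in [3,4,5]. Huang, Qu, Hon and Lei [1] combined the CN method with the 4FCD formula of Ding and Li [2]. Their convergence proof is an energy argument that uses no derivative of $r$. They also state unconditional $L^2$-stability under (1.2) [1, Theorem 2.1 and Remark 1], on the grounds that each one-step matrix has spectral radius below one.

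When $r$ depends on time, these matrices vary from step to step, and their spectral radii do not control their product. Applied to an initial perturbation, the energy argument gives only a factor $CN$ in the squared norm, where $N=\max_ih_i^{-\alpha_i}$ and $h_i$ are the mesh sizes. We ask how far this factor can be reduced.

Several earlier results bear on this question. González and Palencia [6] proved stability of strongly $A(\theta)$-stable Runge–Kutta methods for operators that are Hölder continuous in time. For $u'+B(t)Au=f$ with measurable $B$, maximal regularity holds for initial values in the energy space [7]; see also [8]. Weighted maximal regularity fails at exactly the weight that corresponds to $L^2$ initial values [9].

The closest qualitative precedent is due to Fabes and Kenig [10], who found second-order parabolic equations with continuous coefficients and singular transition probabilities. For elliptic-harmonic measure, multiscale constructions go back to Modica and Mortola [11], and the square-Dini condition to Fabes, Jerison and Kenig [12]. We borrow the idea of a Riesz product from this literature. The 4FCD matrix has positive off-diagonal entries for $\alpha_i$ near $2$, so our proofs use energy estimates in place of a maximum principle.

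Put

$$
\sigma=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .
$$

Under the small-step condition (2.3) below, we obtain the following results.

- The factor $CN$ can be reduced to $CN^\sigma$ (Theorem 3.1). This also holds for symmetric, non-diagonal coefficient matrices. In that larger class the exponent $\sigma$ is optimal (Theorem 3.3).
- For (1.1) itself, a positive power of $N$ is unavoidable for every $\kappa>1$. A fixed coefficient produces the exponent $c_0\sigma$. With two comparably fine directions, the worst exponent tends to $1$ as $\kappa\to\infty$ (Theorem 4.4).
- Among concave moduli of continuity in time, the square-Dini condition is necessary and sufficient for stability (Theorem 4.5). In particular, continuity of $r$ is not enough.

To our knowledge, the exponent $\sigma$ is also new for the abstract evolution equation. The convergence theorem and the preconditioner analysis in [1] are unaffected.

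Section 2 recalls the scheme. Section 3 proves the upper bound and its optimality in the symmetric class. Section 4 constructs the unstable coefficients, and Section 5 concludes.

## 2. Fully-Discrete Scheme

Let $h_i=\ell_i/(n_i+1)$, $\Delta t=t_*/M$ and $t_m=m\Delta t$. We consider grids on which the first direction is the finest, in the sense that

$$
N=\max_ih_i^{-\alpha_i}=h_1^{-\alpha_1}.
$$

Let $S_n^{(\alpha)}$ be the $n\times n$ Toeplitz matrix generated by

$$
S^{(\alpha)}(\theta)=\left(1+\frac\alpha6\sin^2\frac\theta2\right)\left|2\sin\frac\theta2\right|^\alpha .
$$

With $x_J$ denoting the interior grid points, set

$$
A=\sum_{i=1}^dK_ih_i^{-\alpha_i}\,I\otimes S_{n_i}^{(\alpha_i)}\otimes I,\qquad T=\frac{\Delta t}2A,\qquad D_m=\operatorname{diag}\big(r(x_J,t_{m+1/2})\big).
$$

The difference of two solutions of the CN-4FCD scheme with the same source satisfies

$$
(D_m+T)u^{m+1}=(D_m-T)u^m. \tag{2.1}
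$$

Thus $u^m=\Phi_mu^0$, where

$$
\Phi_m=G_{m-1}\cdots G_0,\qquad G_m=(D_m+T)^{-1}(D_m-T). \tag{2.2}
$$

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_B^2=\langle Bv,v\rangle$. The discrete $L^2$-norm is a multiple of $\|\cdot\|$, so stability means that $\|\Phi_m\|$ is bounded independently of the grid and of $m\le M$. The positive constants $c,C$ never depend on $h_i$, $\Delta t$ or $m$.

Our small-step condition is

$$
\Delta t\,\|A\|\le\check r,\qquad\text{that is,}\qquad \Lambda:=\|T\|/\check r\le\tfrac12. \tag{2.3}
$$

It holds on fine grids when $h_i=h$ and $\Delta t=O(h^2)$, the choice that balances the error $O(\Delta t^2+h^4)$. Multiplying $r$ and the time variable by the same constant changes neither (2.2) nor (2.3).

We call a matrix *admissible* if it is symmetric with spectrum in $[\check r,\hat r]$. The next lemma contains the energy identity used in [1].

**Lemma 2.1.** *Let $D_m$ be admissible. Put $v=u^{m+1}-u^m$, $\bar u=(u^m+u^{m+1})/2$, $Y_m=\|u^m\|_T^2$ and $E=\|v\|_{D_m}^2$. Then*

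$$
D_mv=-2T\bar u,\qquad Y_m-Y_{m+1}=E,\qquad Y_m\le\|\bar u\|_T^2+\frac{2+\Lambda}4E. \tag{2.4}
$$

*Moreover,*

$$
G_m^{\top}=D_mG_mD_m^{-1}=AG_mA^{-1}. \tag{2.5}
$$

*Proof.* The first identity is (2.1), and its inner product with $v$ gives the second. Expanding $u^m=\bar u-v/2$ gives $Y_m=\|\bar u\|_T^2+E/2+\|v\|_T^2/4$, and $\|v\|_T^2\le\Lambda E$. Finally, both

$$
D_mG_m=2D_m(D_m+T)^{-1}D_m-D_m\quad\text{and}\quad TG_m=2(D_m^{-1}+T^{-1})^{-1}-T
$$

are symmetric, which is (2.5). ∎

Extend a grid vector by zero and put $\hat v(\xi)=\sum_Jv_Je^{-\mathbf i\xi\cdot x_J}$. This is a function on the torus with periods $2\pi/h_i$. We give the torus total measure one and write $|\xi_i|$ for the periodic distance to zero. Then

$$
\|v\|^2=\int|\hat v|^2,\qquad \|v\|_A^2=\int a|\hat v|^2,\qquad c\sum_i|\xi_i|^{\alpha_i}\le a(\xi)\le C\sum_i|\xi_i|^{\alpha_i}, \tag{2.6}
$$

where $a(\xi)=\sum_iK_ih_i^{-\alpha_i}S^{(\alpha_i)}(h_i\xi_i)$.

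**Lemma 2.2.** *We have $cN\le\|A\|\le CN$ and $c\le\lambda_{\min}(A)\le C$. Every $\lambda\in[0,K_1N]$ lies within $C(1+\sqrt\lambda)$ of an eigenvalue of $A$.*

*Proof.* The norm of $A$ lies between its diagonal entry $\int a$ and $\max a$. The bound $\lambda_{\min}(A)\ge c$ is [1, Lemma 2.2].

Let $v$ consist of the samples of $\prod_i\sin^2(\pi x_i/\ell_i)$. The zero extension of this function has a Lipschitz gradient, so its second differences are $O(h_i^2)$. Hence $\int|\xi|^4|\hat v|^2\le C\|v\|^2$.

Since $S^{(\alpha_1)}(\pi)\ge1$, there is $\zeta\in[0,\pi/h_1]$ with $a(\zeta\mathbf e_1)=\lambda$. The bound $|(S^{(\alpha)})'(\theta)|\le C|\theta|^{\alpha-1}$ gives

$$
|a(\xi+\zeta\mathbf e_1)-\lambda|\le C\big(\zeta^{\alpha_1-1}|\xi_1|+a(\xi)\big).
$$

The matrix $A$ is a compression of the Fourier multiplier $a$. Therefore $w=e^{\mathbf i\zeta x_1}v$ satisfies

$$
\|(A-\lambda)w\|\le C(1+\zeta^{\alpha_1-1})\|w\|\le C(1+\sqrt\lambda)\|w\|.
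$$

This proves the last assertion. Taking $\lambda=0$ gives $\lambda_{\min}(A)\le C$. ∎

## 3. The Growth Exponent and Its Optimality

The upper bound rests on the fact that the $L^2$-norm can increase only if the energy decreases by a corresponding amount.

**Theorem 3.1 (Upper bound).** *Let $T$ be any symmetric positive definite matrix, and let all $D_m$ be admissible. Put*

$$
\mu=\frac\sigma{1-\sigma}=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa},\qquad b=\frac{2\mu+2+\Lambda}{\mu\check r}.
$$

*Along every solution of (2.1), the quantity*

$$
\big(\|u^m\|^2+b\|u^m\|_T^2\big)^{1-\sigma}\,\|u^m\|_T^{2\sigma} \tag{3.1}
$$

*is nonincreasing. Consequently,*

$$
\|\Phi_m\|^2\le(1+b\|T\|)^{1-\sigma}\operatorname{cond}(T)^\sigma .
$$

*In particular, the CN-4FCD scheme satisfies $\|\Phi_m\|^2\le CN^\sigma$ under (1.2) and (2.3).*

*Proof.* Use the notation of Lemma 2.1, and put

$$
D=D_m,\qquad X_m=\|u^m\|^2,\qquad Z_m=X_m+bY_m,\qquad \Delta X=X_{m+1}-X_m=2\langle v,\bar u\rangle .
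$$

If $\Delta X\le bE$, then neither $Z_m$ nor $Y_m$ increases. Suppose therefore that $\Delta X>bE$.

From $\langle(D-\check r)v,(D-\hat r)v\rangle\le0$ we obtain the Kantorovich inequality

$$
2\sqrt{\check r\hat r}\,\|v\|\|Dv\|\le(\check r+\hat r)E.
$$

The eigenvalues of the symmetric part of $v(Dv)^\top$ are at least $\frac12(E-\|v\|\|Dv\|)\ge-\mu E$. Hence

$$
\Delta X\,\|\bar u\|_T^2=-\langle v,\bar u\rangle\langle Dv,\bar u\rangle\le\mu E\|\bar u\|^2 .
$$

We also have $\|\bar u\|^2\le X_m+\Delta X/2$ and $(\Delta X)^2\le4E\|\bar u\|^2/\check r$. Together with (2.4), these give

$$
\begin{aligned}
(\Delta X-bE)Y_m&\le\Big(1-\frac{bE}{\Delta X}\Big)\mu E\|\bar u\|^2+\frac{2+\Lambda}4E\,\Delta X\\
&\le\mu EX_m+\frac{E\,\Delta X}4\big(2\mu-\mu b\check r+2+\Lambda\big)=\mu EX_m .
\end{aligned}
$$

It follows that

$$
\log\frac{Z_{m+1}}{Z_m}\le\frac{\Delta X-bE}{Z_m}\le\mu\frac E{Y_m}\le\mu\log\frac{Y_m}{Y_{m+1}},
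$$

so (3.1) is nonincreasing. That quantity lies between $\lambda_{\min}(T)^\sigma X_m$ and $(1+b\|T\|)^{1-\sigma}\|T\|^\sigma X_m$, which gives the bound on $\Phi_m$. The last assertion follows from Lemma 2.2. ∎

For example, $\kappa=4$ gives $N^{1/9}$ in place of $N$. Stability in the energy norm also extends to a range of neighboring norms.

**Corollary 3.2.** *Let (2.3) hold and let all $D_m$ be admissible. If $\sigma<s<2-\sigma$, then $\|A^{s/2}\Phi_mA^{-s/2}\|\le C(s,\kappa)$.*

*Proof.* Let $P_j$ be the spectral projection of $A$ for $[4^j,4^{j+1})$. Applying Theorem 3.1 to $u^0$ in the range of $P_j$ gives

$$
\|P_i\Phi_mP_j\|\le C2^{\sigma(j-i)}.
$$

By (2.5), $\Phi_m^\top=A\widetilde\Phi_mA^{-1}$, where $\widetilde\Phi_m$ is the product (2.2) in reverse order. The same estimate for $\widetilde\Phi_m$ yields $\|P_i\Phi_mP_j\|\le C2^{(2-\sigma)(j-i)}$. Use the first bound for $j\ge i$ and the second for $j<i$. The blocks of $A^{s/2}\Phi_mA^{-s/2}$ then decay geometrically in $|i-j|$, and Schur's test completes the proof. ∎

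Neither the exponent nor, apart from its endpoints, this range can be improved for admissible matrices.

**Theorem 3.3 (Optimality in the symmetric class).** *Let $A$ be the 4FCD matrix and let $0\le s<\beta<\sigma$. If (2.3) holds and $N$ is sufficiently large, there are admissible matrices $D_0,D_1,\dots$ and an index $m\le M$ such that*

$$
\|A^{s/2}\Phi_mA^{-s/2}\|^2\ge cN^{\beta-s}.
$$

*Reversing the order of the first $m$ matrices gives the same lower bound with $2-s$ in place of $s$ on the left.*

*Proof.* Rescale so that $\check r\hat r=1$. Let $\varpi(\lambda)$ be an eigenvalue of $A$ nearest to $\lambda$. Choose a vector $\phi$ whose spectral measure is the image under $\varpi$ of $\lambda^{\beta-1}d\lambda$ on $(0,K_1N)$. Put

$$
u(t)=t^\beta e^{-tA}\phi .
$$

All limits below are taken along arbitrary sequences of grids satisfying (2.3) and times with $t\to0$ and $Nt\to\infty$.

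Lemma 2.2 gives $|t\varpi(z/t)-z|\le C(t+\sqrt{tz})$. If $\varphi$ is continuous and $|\varphi(z)|\le Ce^{-z}$, dominated convergence yields

$$
t^\beta\langle\varphi(tA)\phi,\phi\rangle=\int_0^{K_1Nt}\varphi\big(t\varpi(z/t)\big)z^{\beta-1}dz\longrightarrow\int_0^\infty\varphi(z)z^{\beta-1}dz. \tag{3.2}
$$

The same holds for a locally uniformly convergent sequence of such functions with a common bound. In particular, $t^{s-\beta}\|A^{s/2}u(t)\|^2$ has a positive limit.

Set

$$
v=u(t+\Delta t)-u(t),\qquad w=-T\big(u(t+\Delta t)+u(t)\big).
$$

The vectors $tv/\Delta t$ and $tw/\Delta t$ have the form $t^\beta\varphi(tA)\phi$ with $|\varphi(z)|\le C(1+z)e^{-z}$. Since $\Delta t/t\to0$, the two functions converge locally uniformly to $(\beta-z)e^{-z}$ and $-ze^{-z}$, respectively. By (3.2),

$$
\begin{aligned}
\frac{t^{2-\beta}}{\Delta t^2}\langle w-\check rv,\,w-\hat rv\rangle
&\longrightarrow\int_0^\infty\big[z^2+(\check r+\hat r)z(\beta-z)+(\beta-z)^2\big]e^{-2z}z^{\beta-1}dz\\
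&=\frac{\Gamma(\beta+1)}{2^{\beta+2}}\big[2(1+\beta)-(\check r+\hat r)(1-\beta)\big].
\end{aligned}
$$

This limit is negative because $\beta<\sigma=(\check r+\hat r-2)/(\check r+\hat r+2)$. Hence there are constants $C'$ and $c'\le t_*$ such that, for $C'/N\le t\le c'$,

$$
\Big\|w-\frac{\hat r+\check r}2v\Big\|<\frac{\hat r-\check r}2\|v\|,\qquad ct^{\beta-s}\le\|A^{s/2}u(t)\|^2\le Ct^{\beta-s}.
$$

We now choose the matrices to fit the trajectory, as in the worst-case analysis of variable preconditioning [13]. A multiple $H$ of a Householder reflection maps $v$ to $w-\frac{\hat r+\check r}2v$, and $\|H\|\le\frac{\hat r-\check r}2$. Thus $D=\frac{\hat r+\check r}2I+H$ is admissible and $Dv=w$.

Consequently $u^m=u(C'/N+t_m)$ solves (2.1) with admissible matrices as long as $C'/N+t_m\le c'$. Comparing the first and last of these vectors proves the bound. The final assertion follows from $\Phi_m^\top=A\widetilde\Phi_mA^{-1}$. ∎

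## 4. Unstable Variable Coefficients

The matrices in Theorem 3.3 are not diagonal, so equation (1.1) needs a different construction. The idea is as follows. If $r$ equals a rapidly oscillating profile $\rho(x)$ of mean one, the solution quickly relaxes to its $\rho$-weighted local average. A factor $\rho$ in the solution is then replaced by the mean of $\rho^2$, which increases the norm. We repeat this on about $\log N$ scales.

Choose a number $\nu\in\{1,2\}$ of oscillating directions, with $\nu\le d$, and a parameter $L>1$. Define

$$
q=\sum_{i\le\nu}\frac1{\alpha_i},\qquad k_i=\lceil L^{1/\alpha_i}\rceil,\qquad k=\prod_{i\le\nu}k_i,\qquad Q=\max\{k,L\}.
$$

Then $q\ne1$, $k_i\ge2$ and $L^q\le k\le4L^q$. For a time scale $\Theta>0$, put

$$
\lambda=\frac Q{L\Theta},\qquad \zeta_i=\lambda^{1/\alpha_i},\qquad [v]=\sqrt\Theta\,\|v\|_A,
$$

and let $F$ be the product of Fejér kernels

$$
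F(x)=\prod_{i\le\nu}\ \sum_{|l|<k_i}\Big(1-\frac{|l|}{k_i}\Big)e^{\mathbf il\zeta_ix_i}.
$$

It has mean one and satisfies $0\le F\le k$. The mean of $(F-1)^2$ is

$$
V=\prod_{i\le\nu}\frac{2k_i^2+1}{3k_i}-1\ge\frac k6.
$$

We identify functions with the diagonal matrices of their samples. We say that $\Theta$ is *resolved* if

$$
5k_i\zeta_i\le2\pi/h_i\quad(i\le\nu),\qquad \Delta t\le\Theta/k^2 .
$$

In the next two lemmas, all constants depend only on $d$, $\alpha_i$ and $K_i$.

**Lemma 4.1.** *Let $\Theta$ be resolved. Put $B=\{l\in\mathbb Z^\nu:|l_i|\le2k_i\}$ and $l\zeta=(l_1\zeta_1,\dots,l_\nu\zeta_\nu,0,\dots,0)$. If $P=\sum_{l\in B\setminus\{0\}}c_le^{\mathbf i\,l\zeta\cdot x}$ with $|c_l|\le1$, then*

$$
|\langle Pv,w\rangle|\le C\big(\|v\|[w]+[v]\|w\|+[v][w]\big). \tag{4.1}
$$

*Moreover,*

$$
[Fv]\le C\sqrt{kQ}\,\big(\|v\|+[v]\big). \tag{4.2}
$$

*Proof.* Let $Z=\{\xi:|\xi_i|<\zeta_i/2\text{ for }i\le\nu\}$. Since $\Theta$ is resolved, the translates $Z+l\zeta$, $l\in B$, are disjoint on the torus. Outside $Z$ we have $a\ge c\lambda$.

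For fixed $\xi$ and $z\ge1$, (2.6) shows that at most $Cz^q$ indices $l\in B$ satisfy $a(\xi+l\zeta)\le z\lambda$. Sum over dyadic $z\le L$, and use $\#B\le25k$ for the remaining indices. Since $q\ne1$, this gives

$$
\sum_{l\in B:\ \xi+l\zeta\notin Z}\frac1{a(\xi+l\zeta)}\le\frac C\lambda\Big(1+L^{q-1}+\frac kL\Big)\le C\Theta. \tag{4.3}
$$

Writing $\xi'=\xi+l\zeta$, we have

$$
|\langle Pv,w\rangle|\le\sum_{l\in B\setminus\{0\}}\int|\hat v(\xi)||\hat w(\xi')|\,d\xi .
$$

The points $\xi$ and $\xi'$ cannot both lie in $Z$. By Cauchy–Schwarz, (4.3) and disjointness, the part with $\xi\in Z$ is at most

$$
C\sqrt\Theta\int_Z|\hat v(\xi)|\Big(\sum_la(\xi')|\hat w(\xi')|^2\Big)^{1/2}d\xi\le C\|v\|[w].
$$

Likewise, the part with $\xi'\in Z$ is at most $C[v]\|w\|$. In the remaining part, write the integrand as

$$
\sqrt{a(\xi)/a(\xi')}\,|\hat v(\xi)|\cdot\sqrt{a(\xi')/a(\xi)}\,|\hat w(\xi')| .
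$$

Cauchy–Schwarz and (4.3) bound this part by $C[v][w]$. This proves (4.1).

For $l\in B$ we have $a(\xi)\le C(a(\xi')+L\lambda)$. Therefore

$$
\sqrt{\Theta a(\xi)}\,|\widehat{Fv}(\xi)|\le C\sum_{l\in B}\sqrt{\Theta a(\xi')}\,|\hat v(\xi')|+C\sqrt Q\sum_{l\in B}|\hat v(\xi')| .
$$

The first sum has $L^2$-norm at most $Ck[v]$. In the second sum, the terms with $\xi'\in Z$ contribute at most $C\sqrt k\|v\|$ by disjointness. The other terms contribute at most $C\sqrt k[v]$ by (4.3). Since $k\le Q$, (4.2) follows. ∎

Consider the profile

$$
\rho=1+\eta(F-1),\qquad\text{where either }k=2\text{ and }0<\eta\le\tfrac12,\quad\text{or }\eta=\tfrac12. \tag{4.4}
$$

The mean of $\rho^2$ is $\gamma=1+\eta^2V$. The Fourier coefficients of the nonnegative function $(F-1)^2$ are bounded by $V$, so the other coefficients of $\rho^2$ are bounded by $2\eta+\eta^2V$. In both cases of (4.4) it follows that

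$$
k\le24\gamma,\qquad \rho^2=\gamma+4\eta\gamma P, \tag{4.5}
$$

with $P$ as in Lemma 4.1.

The next lemma treats one scale. It includes a short transition, which will allow $r$ to be smooth.

**Lemma 4.2.** *There are $\delta\in(0,1)$ and $C_1\ge4$ with the following property. Let $\Theta$ be resolved, $\Delta t\|A\|\le1$ and $\eta\le\varepsilon\le\frac12$. Suppose that*

- *$G$ is the one-step matrix for $D=\rho$ from (4.4), and $\Theta/\delta\le m\Delta t\le4\Theta/\delta$;*
- *$W$ is a product of $m'$ one-step matrices, with $m'\Delta t\le2\Theta/k^2$, whose coefficients satisfy $D_i'\ge\frac12I$ and $\|D_i'-I\|\le\varepsilon k$;*
- *$\|p\|=1$ and $[p]\le\delta\varepsilon$.*

*Then $p^+=(WG^m)^\top p$ satisfies*

$$
\|p^+\|^2\ge\gamma\Big(1-\frac{\varepsilon^2}{32}\Big),\qquad [p^+]\le\frac{\delta\varepsilon}2\sqrt{C_1Q}\,\|p^+\|.
$$

*Proof.* The constants $C$ in this proof do not depend on $\delta$. By (2.5),

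$$
p^+=Dy,\qquad y=G^mp+G^mD^{-1}g,\qquad g=W^\top p-Dp .
$$

We first estimate $g$. Let $w=w_0,\dots,w_{m'}=Ww$ be the iterates during the transition, and put $v_i=w_{i+1}-w_i$. The energy identity gives $\|w_i\|_A\le\|w\|_A$ and $\sum_i\|v_i\|^2\le\Delta t\|w\|_A^2$. Since $v_i=-T(w_i+w_{i+1})+(I-D_i')v_i$,

$$
|\langle p,Ww-w\rangle|\le m'\Delta t\,\|p\|_A\|w\|_A+\varepsilon k\sqrt{m'\Delta t}\,\|w\|_A\le C\varepsilon[w].
$$

Applying (4.1) to $F-1$, we conclude that

$$
|\langle g,w\rangle|\le C\varepsilon\big([w]+\delta\varepsilon\|w\|\big)\qquad\text{for all }w. \tag{4.6}
$$

Next we estimate $y$. The matrix $G$ is a self-adjoint contraction in both the $D$- and the $A$-inner product. To an eigenvalue $z$ of $D^{-1}A$ there corresponds a nonnegative eigenvalue of $G$ between $1-z\Delta t$ and $e^{-z\Delta t}$. Hence

$$
[G^nw]\le\sqrt\delta\,\|w\|_D\quad(n\ge m/3),\qquad \langle G^mp,p\rangle_D\ge\|p\|_D^2-4\delta\varepsilon^2. \tag{4.7}
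$$

Note that $m\ge4$, and take $n=\lfloor m/2\rfloor$. Since $\langle G^nD^{-1}g,w\rangle_D=\langle g,G^nw\rangle$, (4.6) and (4.7) give $\|G^nD^{-1}g\|_D\le C\sqrt\delta\,\varepsilon$. Applying (4.7) to the remaining $m-n$ steps gives $[G^mD^{-1}g]\le C\delta\varepsilon$. Also $\|p\|_D\le C$ by (4.1). Thus

$$
\|y\|\le C,\qquad [y]\le C\delta\varepsilon. \tag{4.8}
$$

By (4.1) and (4.8), the products $\langle v,w\rangle_D$ and $\langle v,w\rangle$ differ by at most $C\delta\varepsilon^2$ for $v,w\in\{p,y\}$. Together with (4.6) and (4.7), this yields

$$
\langle y,p\rangle\ge\langle G^mp,p\rangle_D+\langle g,G^mp\rangle-C\delta\varepsilon^2\ge1-C\delta\varepsilon^2 .
$$

Therefore $\|y\|^2\ge2\langle y,p\rangle-1\ge1-C\delta\varepsilon^2$. Now (4.5), (4.1) and (4.8) give

$$
\|p^+\|^2=\langle\rho^2y,y\rangle\ge\gamma(1-C\delta\varepsilon^2).
$$

Fix $\delta$ so that $C\delta\le1/32$. This proves the first assertion, and it implies $\|p^+\|^2\ge k/48$. By (4.2) and (4.8),

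$$
[p^+]\le[y]+\eta[Fy]\le C\varepsilon\sqrt{kQ}\le C\varepsilon\sqrt Q\,\|p^+\|.
$$

The second assertion follows for sufficiently large $C_1$. ∎

We now assemble the coefficient. Rescale so that

$$
\check r=1-\eta_*,\qquad \eta_*=\min\Big\{\frac12,\frac{\kappa-1}{\kappa+1}\Big\}.
$$

Then $\hat r\ge1+\eta_*$. Put

$$
R=C_1Q,\qquad \Theta_j=\Theta_1R^{1-j},\qquad \tau_j=3\Theta_j/\delta .
$$

By Lemma 2.2, we can fix $\Theta_1$ so that $\tau_1\le t_*$ and $\Theta_1\lambda_{\min}(A)\le\delta^2/4$ on all grids.

Let $\eta_*\ge\eta_1\ge\eta_2\ge\cdots$ be amplitudes allowed in (4.4). Let $\rho_j$ be the profile with parameters $\Theta_j,\eta_j$, and put $\gamma_j=1+\eta_j^2V$ and $\rho_0=1$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Define $r=1$ for $t=0$ and for $t>\tau_1$, and

$$
r(\cdot,t)=\rho_j+\chi\Big(\frac{k^2(t-\tau_j)}{\Theta_j}\Big)(\rho_{j-1}-\rho_j),\qquad \tau_{j+1}<t\le\tau_j. \tag{4.9}
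$$

This function is independent of the grid and smooth for $t>0$. The $j$-th interval consists of a plateau on which $r=\rho_j$, followed by a transition of length $\Theta_j/k^2$. The length of the plateau lies between $2\Theta_j/\delta$ and $3\Theta_j/\delta$. Finally, put

$$
\varepsilon_1=\tfrac12,\qquad \varepsilon_{j+1}=\max\{\eta_j,\varepsilon_j/2\}.
$$

**Proposition 4.3.** *Let $r$ be given by (4.9). If (2.3) holds, $h_\nu^{-\alpha_\nu}\ge N/2$ and $N$ is sufficiently large, then*

$$
\|\Phi_M\|^2\ge c\prod_{j=1}^{j_*}\gamma_j\Big(1-\frac{\varepsilon_j^2}{32}\Big),\qquad j_*=\frac{\log N}{\log R}+O(1). \tag{4.10}
$$

*For $\nu=1$ and $L=2$, this implies*

$$
\|\Phi_M\|^2\ge c\exp\Big(\frac14\sum_{j=1}^{j_*}\eta_j^2\Big). \tag{4.11}
$$

*Proof.* Since $\Delta t\le C/N$, there is a grid-independent $C_2$ such that every $\Theta\ge C_2/N$ is resolved. Let $j_*$ be the last index with $\Theta_{j_*}\ge C_2/N$. Group the steps according to their midpoints:

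$$
\Phi_M=U_0U_1\cdots U_{j_*}U_* .
$$

Here $U_0$ belongs to $(\tau_1,t_*]$, $U_j$ to $(\tau_{j+1},\tau_j]$, and $U_*$ to $(0,\tau_{j_*+1}]$.

Let $p$ be a unit eigenvector for $\lambda_{\min}(A)$. Then $U_0^\top p$ is a multiple of $p$, with factor at least $e^{-2t_*\lambda_{\min}(A)}\ge c$. The choice of $\Theta_1$ allows us to apply Lemma 4.2 to $U_1$ and $p$.

Passing from $\Theta_j$ to $\Theta_{j+1}$ divides $[\,\cdot\,]$ by $\sqrt R$. Since $\varepsilon_{j+1}\ge\varepsilon_j/2$, the normalized output of each application of the lemma satisfies the hypothesis of the next. Induction gives the lower bound in (4.10) for $\|U_0\cdots U_{j_*}\|^2$.

It remains to bound $U_*^{-1}$. By (2.3),

$$
\|G_m^{-1}\|=\|I+2(D_m-T)^{-1}T\|\le1+2\Delta t\|A\|/\check r .
$$

The steps in $U_*$ have total duration at most $C/N$. Hence $\|U_*^{-1}\|\le C$, which proves (4.10).

For $\nu=1$ and $L=2$ we have $k=2$ and $\gamma_j=1+\eta_j^2/2$. Then (4.11) follows from

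$$
\log\gamma_j\ge\frac{\eta_j^2}3,\qquad \log\Big(1-\frac{\varepsilon_j^2}{32}\Big)\ge-\frac{\varepsilon_j^2}{16},\qquad \sum_{j\le j_*}\varepsilon_j^2\le\frac13+\frac43\sum_{j\le j_*}\eta_j^2 .\qquad ∎
$$

**Theorem 4.4 (Instability).** *There are $c_0,C_0>0$, depending only on $d,\alpha_i,K_i$, with the following property. Let $0<\check r<\hat r$, and let $\beta$ be one of the exponents*

1. *$\beta=c_0\sigma$;*
2. *$\beta=1/\alpha_1-C_0/\log\kappa$;*
3. *$\beta=1-C_0/\log\kappa$, provided that $d\ge2$ and the grids satisfy $h_2^{-\alpha_2}\ge N/2$.*

*Then there is a coefficient $r$ satisfying (1.2), smooth on $\overline\Omega\times(0,t_*]$ and independent of the grid, such that*

$$
\|\Phi_M\|^2\ge cN^\beta
$$

*for all sufficiently large $N$ and every time step satisfying (2.3).*

*Proof.* For case 1, take $\nu=1$, $L=2$ and $\eta_j=\eta_*$. Then $|r-1|\le\eta_*$, so (1.2) holds. Since $\eta_*^2\ge\sigma/4$, (4.11) gives the assertion with $c_0=1/(16\log(2C_1))$.

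For cases 2 and 3 we may assume $\kappa\ge240$. Indeed, for smaller $\kappa$ and large $C_0$ the exponent is negative, and case 1 applies. Take $\nu=1$ in case 2 and $\nu=2$ in case 3, with

$$
\eta_j=\tfrac12,\qquad L=\big((\kappa-1)/4\big)^{1/q}.
$$

Then $\kappa/5\le k\le\kappa-1$, so $\check r=\frac12\le r\le\frac{1+k}2\le\hat r$. Each factor in (4.10) is at least $k/48\ge\kappa/240$. We obtain the exponent

$$
\frac{\log(\kappa/240)}{\log(C_1Q)}.
$$

Since $Q\le\kappa^{\alpha_1}$ for $\nu=1$ and $Q\le\kappa$ for $\nu=2$, both assertions follow. ∎

**Remark 1.** Theorems 3.1 and 4.4 determine the worst exponent for (1.1) up to a factor independent of $\kappa$. In case 3, both bounds tend to $1$ as $\kappa\to\infty$.

A second direction is needed for this limit. Suppose $d=1$ and $\alpha_1\le\alpha^*\approx1.6516$. Then $A$ has nonpositive off-diagonal entries and nonnegative row sums [1, Proposition 1]. Under (2.3), each $G_m$ is therefore nonnegative with row sums at most one. This gives $\|\Phi_m\|^2\le n_1\le CN^{1/\alpha_1}$, so the limit in case 2 is exact for these orders.

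We finally determine how much continuity in time restores stability.

**Theorem 4.5 (Square-Dini threshold).** *Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Let $\mathcal R_\omega$ consist of the continuous functions on $\overline\Omega\times[0,t_*]$ that satisfy (1.2) and*

$$
|r(x,t)-r(x,t')|\le\omega(|t-t'|).
$$

*Assume (2.3), and put $I_\omega=\int_0^{t_*}\omega(t)^2\,dt/t$.*

1. *If $I_\omega<\infty$, then $\|\Phi_m\|^2\le\frac32\kappa\exp(I_\omega/\check r^2)$ for all $r\in\mathcal R_\omega$ and $m\le M$.*
2. *If $I_\omega=\infty$, there is $r\in\mathcal R_\omega$ such that $\|\Phi_M\|\to\infty$ as $N\to\infty$.*

*Proof.* For the first assertion, put $X_m=\|u^m\|_{D_0}^2$ and use the notation of Lemma 2.1. Since $E\le Y_m$ and $\Lambda\le\frac12$, (2.4) gives $4\|\bar u\|_T^2\ge Y_m$. Also $\|D_m-D_0\|\le\min\{\omega(t_m),\hat r\}$. Hence

$$
\begin{aligned}
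X_{m+1}-X_m&=-4\|\bar u\|_T^2+2\langle(D_0-D_m)v,u^m\rangle+\langle(D_0-D_m)v,v\rangle\\
&\le-Y_m+(m+1+\kappa)E+\frac{\omega(t_m)^2}{(m+1)\check r^2}X_m .
\end{aligned}
$$

Thus $Z_m=X_m+(m+\kappa)Y_m$ satisfies

$$
Z_{m+1}\le\Big(1+\frac{\omega(t_m)^2}{(m+1)\check r^2}\Big)Z_m .
$$

The assertion follows from $\sum_{m<M}\omega(t_m)^2/(m+1)\le I_\omega$, $Z_0\le\frac32\hat r\|u^0\|^2$ and $Z_m\ge\check r\|u^m\|^2$.

For the second assertion, note that rescaling preserves the divergence of $I_\omega$. Use (4.9) with $\nu=1$, $L=2$ and $\eta_j=c_2\omega(\Theta_j)$, where $c_2>0$ is small enough that $\eta_1\le\eta_*$. Then $\eta_j\to0$, so $r$ is continuous. Moreover $\sum_j\eta_j^2=\infty$, so (4.11) gives $\|\Phi_M\|\to\infty$.

It remains to check the modulus on an interval $[t,t']$. Concavity gives $|\rho_i-1|\le c_2R\,\omega(\Theta_j)$ for all $i\ge j-1$. If $[t,t']$ meets no transition, $r$ does not change. If it meets only the $j$-th transition, $r$ changes by at most

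$$
Cc_2\,\omega(\Theta_j)\min\{1,(t'-t)/\Theta_j\}\le Cc_2\,\omega(t'-t).
$$

If it meets several, let $j$ be the smallest of their indices. Then $[t,t']$ contains the $j$-th plateau, so $t'-t\ge\Theta_j$, and the change is at most $2c_2R\,\omega(t'-t)$. For sufficiently small $c_2$, we have $r\in\mathcal R_\omega$. ∎

**Remark 2.** The lower bounds of this section are uniform as $\Delta t\to0$ on a fixed spatial grid. They therefore hold for the semi-discrete system $D(t)u'=-Au$, and for any convergent time integrator with sufficiently small steps. Their proofs use the spatial formula only through (2.6) and its consequences, so they also cover second-order fractional centered differences.

**Remark 3.** If $r$ is Lipschitz in time, the stability statement of [1] is correct for all step sizes. Each $G_m$ is a contraction in the $D_m$-norm, and consecutive norms differ by a factor $1+O(\Delta t)$. On any given grid, however, the samples of (4.9) are also the samples of a globally smooth coefficient satisfying (1.2). Thus, even for smooth coefficients, no stability constant can depend on $r$ only through $\check r$ and $\hat r$.

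## 5. Conclusions

Positive upper and lower bounds on the coefficient do not make the CN-4FCD scheme $L^2$-stable, even for arbitrarily small time steps. Under (2.3), the worst squared amplification lies between $cN^{c_0\sigma}$ and $CN^\sigma$. The exponent $\sigma$ is optimal for symmetric coefficient matrices, and the square-Dini condition characterizes the concave moduli in time that guarantee stability. We have not determined the exact exponent for diagonal coefficient matrices at a fixed finite $\kappa$, or the endpoint cases of Corollary 3.2.

## References

[1] Y.-Y. Huang, W. Qu, S. Y. Hon, S.-L. Lei, An optimal preconditioner for high-order scheme arising from multi-dimensional Riesz space fractional diffusion equations with variable coefficients, arXiv:2507.23408 (2025).

[2] H. F. Ding, C. P. Li, High-order numerical algorithm and error analysis for the two-dimensional nonlinear spatial fractional complex Ginzburg–Landau equation, Commun. Nonlinear Sci. Numer. Simul. 120 (2023) 107160.

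[3] Z. Z. Bai, K. Y. Lu, J. Y. Pan, Diagonal and Toeplitz splitting iteration methods for diagonal-plus-Toeplitz linear systems from spatial fractional diffusion equations, Numer. Linear Algebra Appl. 24 (2017) e2093.

[4] X. Zhang, X. M. Gu, Y. L. Zhao, H. Li, C. Y. Gu, Two fast and unconditionally stable finite difference methods for Riesz fractional diffusion equations with variable coefficients, Appl. Math. Comput. 462 (2024) 128335.

[5] Z. H. She, X. Zhang, X. M. Gu, S. Serra-Capizzano, On $\tau$-preconditioners for a quasi-compact difference scheme to Riesz fractional diffusion equations with variable coefficients, arXiv:2404.10221 (2024).

[6] C. González, C. Palencia, Stability of Runge–Kutta methods for abstract time-dependent parabolic problems: the Hölder case, Math. Comp. 68 (1999) 73–89.

[7] W. Arendt, D. Dier, H. Laasri, E. M. Ouhabaz, Maximal regularity for evolution equations governed by non-autonomous forms, arXiv:1303.1166 (2013).

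[8] M. Achache, E. M. Ouhabaz, Non-autonomous right and left multiplicative perturbations and maximal regularity, arXiv:1607.00254 (2016).

[9] P. Auscher, A. Axelsson, Remarks on maximal regularity, in: Parabolic Problems, Birkhäuser, 2011, pp. 45–55.

[10] E. B. Fabes, C. E. Kenig, Examples of singular parabolic measures and singular transition probability densities, Duke Math. J. 48 (1981) 845–856.

[11] L. Modica, S. Mortola, Construction of a singular elliptic-harmonic measure, Manuscripta Math. 33 (1980) 81–98.

[12] E. B. Fabes, D. S. Jerison, C. E. Kenig, Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure, Ann. of Math. 119 (1984) 121–141.

[13] A. V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, SIAM J. Matrix Anal. Appl. 29 (2007) 1267–1280.
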